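# The Sharp Modulus of Convexity for the Well-Posedness of Singular Riemannian Barrier Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence and uniqueness theorem of Attouch, Bolte, Redont and Teboulle for the system (SRB): $\frac{d}{dt}\partial h(x(t))+\nabla\Phi(x(t))\ni 0$ requires $h$ to be strongly convex. We extend it to functions $h$ with a modulus of convexity $\kappa(s)s^2$, where $\kappa(s)$ may tend to $0$ with $s$. The objective $\Phi$ is bounded below and is a sum of two terms. One may be nonconvex, and acts only in directions where $h$ is strongly convex. The other is a linear map followed by a function which, on bounded sets, is strongly convex and has a Hessian with modulus of continuity $\omega$. An explicit integral condition on $(\kappa,\omega)$ yields global existence, uniqueness for a given initial subgradient, and variational stability of continuous trajectories, in any Hilbert space. Whenever the condition fails, there are data in $\mathbb R^3$ with these moduli for which uniqueness fails. For Lipschitz Hessians, the condition holds for $\kappa(s)=\exp(-(\ln\ln\frac1s)^\gamma)$ with any $\gamma\ge1$, far beyond Osgood's criterion, and it fails for $\kappa(s)=\exp(-(\ln\frac1s)^\gamma)$ with any $0<\gamma\le1$.

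**Keywords:** Singular Riemannian barrier, mirror flow, doubly nonlinear equation, uniform convexity, Osgood condition, Bregman distance, Mosco convergence.

**AMS classification:** 34A12, 34A60, 34G20, 37N40, 47J35.

## 1 Introduction

We study the Cauchy problem for the Singular Riemannian Barrier system

$$\text{(SRB)}\qquad \frac{d}{dt}\partial h(x(t))+\nabla\Phi(x(t))\ni0,$$

where $h$ is a proper lower semicontinuous convex function on a real Hilbert space. Attouch, Bolte, Redont and Teboulle [3] introduced it as a common frame for Hessian Riemannian gradient flows [1] and their gradient-projection limits. It is now also called a mirror flow.

Their main result [3, theorem 3.1] assumes that $h$ is strongly convex, that $\Phi$ is bounded below, and that $\nabla\Phi$ is Lipschitz continuous on bounded sets. It gives a global solution from every $x_0\in\operatorname{dom}\partial h$, which is unique if $\partial h(x_0)$ is a singleton. The proof goes through the equation

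$$\text{(SRBaux)}\qquad \dot u(t)+\nabla\Phi(\nabla h^*(u(t)))=0$$

for the dual variable $u(t)\in\partial h(x(t))$. Strong convexity makes $\nabla h^*$ Lipschitz continuous, so the Cauchy-Lipschitz theorem applies.

Several results are available without strong convexity.

If $\Phi$ is convex and quadratic, the dual equation reduces to a subgradient flow in the sense of Brézis [6]. In this way Berthier and Pillaud-Vivien [5, theorem 3.5] treat an arbitrary convex $h$ in finite dimension, under a qualification condition on the initial value.

If $\Phi$ is convex but not quadratic, the equation is doubly nonlinear. The classical theory (DiBenedetto-Showalter [10], Colli-Visintin [8]) obtains existence from compactness, and uniqueness when one of the two operators is linear and symmetric. Cannarsa, Cheng, Hong and Wang [7] prove existence for the corresponding equation on closed manifolds, and note that well-posedness is understood only in the quadratic case and in dimension two. Ohta and Sturm [13] showed that the usual contraction property is lost in general.

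Finally, one may apply Osgood's criterion [14] to (SRBaux). If $h$ has modulus of convexity $\kappa(s)s^2$, this criterion amounts to

$$\text{(O)}\qquad \int_0^1\kappa(s)\,\frac{ds}{s}=+\infty,$$

which already excludes $\kappa(s)=(\ln\frac1s)^{-2}$.

This leaves two questions:

- How far can the convexity of $h$ degenerate when $\Phi$ supplies curvature but is not quadratic?
- How does the answer depend on the regularity of $\Phi$?

We answer both for the class of objectives described in hypothesis **H3** below. Let $\omega$ be the modulus of continuity of the Hessian of the convex part of $\Phi$, and define $\varepsilon(s)$ by $\varepsilon\,\omega(\varepsilon)\sqrt{\kappa(\varepsilon)}=\kappa(s)$. The condition which replaces (O) is

$$(\star)\qquad \int_0^1\frac{\kappa(s)}{\omega(\varepsilon(s))^2}\,\frac{ds}{s}=+\infty .$$

Theorem 3.1 shows that $(\star)$ is sufficient for existence and uniqueness, and it contains [3, theorem 3.1]. Existence is part of the problem, because Peano's theorem fails in infinite dimension [11]. Theorem 4.1 shows that $(\star)$ is necessary for uniqueness to hold throughout the class of data with moduli $(\kappa,\omega)$. Theorem 5.1 gives stability under Mosco convergence.

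In all three theorems $u$ is $\mathcal C^1$ and $x$ is continuous. The definition in [3] also asks $x$ to be locally absolutely continuous. This is automatic for strongly convex $h$, and we neither require nor claim it in general.

Three ideas are borrowed. We differentiate a Bregman distance along trajectories, as in [1, 3]. We use an energy whose coefficients are frozen on a suitable time scale, and prove optimality by a resonance. This is in the spirit of the work of Colombini, De Giorgi and Spagnolo [9] on hyperbolic equations with rough coefficients. Lastly, the function $h$ of section 4 is obtained from a conjugate form of the convex extension formula of Azagra, Le Gruyer and Mudarra [4].

## 2 The model example. Gradient projection with a degenerate metric.

A *gauge* is a nondecreasing function $f:\,]0,+\infty[\,\to\,]0,1]$ such that $f(s)/s$ is nonincreasing and $f(1)=1$. A gauge is continuous and satisfies

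$$f(s)\ge\min(s,1),\qquad f(rs)\le rf(s)\quad(r\ge1).$$

When a gauge is specified by a formula, the formula is meant for small $s$, up to a constant factor.

For a gauge $\kappa$, set

$$\Psi(s)=\kappa(s)s^2,\qquad \psi(s)=\int_0^s r\kappa(r)\,dr,$$

with $\Psi(0)=0$. Then $\Psi/3\le\psi\le\Psi/2$. A proper lower semicontinuous convex function $h$ is called *$\kappa$-convex*, with constant $\alpha>0$, if

$$h(y)\ge h(x)+\langle u,y-x\rangle+\alpha\Psi(|y-x|)\qquad\text{for all }x,y\text{ and all }u\in\partial h(x). \tag{1}$$

Strongly convex functions satisfy (1) with $\kappa\equiv1$.

**Lemma 2.1** *Let $c>0$. Let $h$ be a proper function of the form $h=\sup_j\{l_j+c\,\psi(|\cdot-x_j|)\}$, where the $l_j$ are convex and lower semicontinuous. Then $h$ is $\kappa$-convex.*

**Proof.** The function $k=\psi(|\cdot|)$ has gradient $\kappa(|x|)x$, and

$$\begin{aligned}\langle\nabla k(y)-\nabla k(x),y-x\rangle&=\tfrac12\big(\kappa(|x|)+\kappa(|y|)\big)|y-x|^2+\tfrac12\big(\kappa(|y|)-\kappa(|x|)\big)\big(|y|^2-|x|^2\big)\\&\ge\tfrac14\Psi(|y-x|).\end{aligned}$$

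Put $n=(x+y)/2$ and $z=(y-x)/2$. Since $\Psi(rs)\ge r^3\Psi(s)$ for $r\le1$,

$$k(x)+k(y)-2k(n)=\int_0^1\langle\nabla k(n+rz)-\nabla k(n-rz),z\rangle\,dr\ge\tfrac1{24}\Psi(|y-x|).$$

Translating, adding $l_j$ and taking the supremum, we get $2h(n)\le h(x)+h(y)-\frac c{24}\Psi(|y-x|)$. If $u\in\partial h(x)$, then $2h(n)\ge2h(x)+\langle u,y-x\rangle$, and (1) follows. $\square$

In particular, $h=\psi(|\cdot|)+\delta_C$ is $\kappa$-convex for every nonempty closed convex set $C$, with indicator function $\delta_C$. For $\kappa\equiv1$ this choice gives the gradient-projection system of [3].

Let $\omega$ be a second gauge. For $0<s\le1$, define $\varepsilon=\varepsilon(s)\in\,]0,1]$ and $\Gamma(s)$ by

$$\varepsilon\,\omega(\varepsilon)\sqrt{\kappa(\varepsilon)}=\kappa(s),\qquad \Gamma(s)=\frac{\omega(\varepsilon)^2}{\kappa(s)}=\frac{\omega(\varepsilon)}{\varepsilon\sqrt{\kappa(\varepsilon)}}. \tag{2}$$

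Condition $(\star)$ then reads $\int_0^1\frac{ds}{s\Gamma(s)}=+\infty$. The function $\varepsilon$ is nondecreasing, $\Gamma$ is nonincreasing, and

$$\kappa(s)\le\varepsilon(s)\le\kappa(s)^{2/5},\qquad 1\le\Gamma(s)\le1/\kappa(s). \tag{3}$$

Moreover,

$$\Gamma(s)\le\inf_{0<r\le1}\Big\{\frac{\omega(r)^2}{\kappa(s)}+\frac{\omega(r)}{r\sqrt{\kappa(r)}}\Big\}\le2\Gamma(s),$$

because the two terms vary in opposite directions with $r$ and agree at $r=\varepsilon(s)$. Hence $(\star)$ is unaffected when $\kappa$ and $\omega$ are replaced by gauges comparable to them up to constant factors.

**Proposition 2.1** *Write $\ell=\ln(1/s)$.*

- **a.** *Let $\omega(r)=r$. Then $(\star)$ holds for $\kappa(s)=\exp(-(\ln\ell)^\gamma)$, $\gamma\ge1$, and fails for $\kappa(s)=\exp(-\ell^\gamma)$, $0<\gamma\le1$.*
- **b.** *Let $\omega(r)=r^b$ with $0<b<1$, and $\kappa(s)=\ell^{-\gamma}$ with $\gamma>0$. Then $(\star)$ holds if and only if either $\gamma<\frac{1+b}{1-b}$, or $\gamma=\frac{1+b}{1-b}$ and $b\le\frac12$.*

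**Proof.** Condition $(\star)$ is $\int^{\infty}d\ell/\Gamma=+\infty$. By (3), $\ln(1/\varepsilon)$ is comparable to $\ln(1/\kappa(s))$.

In **a**, $\Gamma$ is comparable to $\kappa(\varepsilon)^{-1/2}$. For the first gauge, $\ln\Gamma=O((\ln\ln\ell)^\gamma)$, so $\Gamma\le\ell$ for large $\ell$. For the second, $\ln\Gamma\ge c\,\ell^{\gamma^2}$ for large $\ell$, with $c>0$.

In **b**, $\kappa(\varepsilon)$ is comparable to $(\ln\ell)^{-\gamma}$. By (2), $\Gamma$ is then comparable to $\ell^{\gamma(1-b)/(1+b)}(\ln\ell)^{\gamma b/(1+b)}$, which gives the assertion. $\square$

The next statement follows from lemma 2.1, proposition 2.1 and theorem 3.1 below.

**Theorem 2.1** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $h=\psi(|\cdot|)+\delta_C$, with $\kappa(s)=\exp(-(\ln\ln\frac1s)^\gamma)$ and $\gamma\ge1$. Let $\Phi=f\circ A$, where $A:H\to\mathbb R^d$ is linear and continuous, and $f$ is $\mathcal C^3$, bounded below, with positive definite Hessian. Then (SRB) has a global continuous solution from every $x_0\in C$. It is unique if $x_0\in\operatorname{int}C$.*

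An example of such an objective is the logistic loss $\Phi(x)=\sum_{i=1}^d\ln(1+e^{\langle a_i,x\rangle})$.

## 3 The main result. Well-posedness of (SRB) without strong convexity.

Our assumptions are the following.

**H1.** $H$ is a real Hilbert space, and $\kappa,\omega$ are gauges with $\omega(0^+)=0$.

**H2.** $h:H\to\mathbb R\cup\{+\infty\}$ is $\kappa$-convex, with constant $\alpha$.

**H3.** $\Phi$ is bounded below and $\Phi=\Phi_0\circ A+\Phi_1\circ P$, where $A:H\to H_0$ and $P:H\to H_1$ are continuous linear maps into Hilbert spaces, and

- $\Phi_0$ is $\mathcal C^2$, and on each bounded set there are $m,K>0$ such that $\nabla^2\Phi_0\ge mI$ and $\|\nabla^2\Phi_0(a)-\nabla^2\Phi_0(b)\|\le K\omega(|a-b|)$;
- $\Phi_1$ is $\mathcal C^1$, with $\nabla\Phi_1$ Lipschitz continuous on bounded sets;
- $h-\frac12|P\cdot|^2$ is convex.

The setting of [3, theorem 3.1] is the case where $\kappa\equiv1$, $H_0=\{0\}$ and $P$ is a positive multiple of the identity. Then $\Gamma\equiv1$ and $(\star)$ holds. In theorem 2.1 one takes $P=0$.

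By (1), $h$ grows at least quadratically, so $\partial h$ is onto. For $u\in\partial h(x)$ and $v\in\partial h(y)$ we have

$$\langle u-v,x-y\rangle\ge2\alpha\Psi(|x-y|),\qquad\langle u-v,x-y\rangle\ge|P(x-y)|^2. \tag{4}$$

Thus $h^*$ is $\mathcal C^1$ on $H$, and $\nabla h^*$ is uniformly continuous with a modulus that depends only on $\alpha$ and $\kappa$.

**Definition.** A *solution* of (SRB) on an interval is a continuous function $x$ for which there is a $\mathcal C^1$ function $u$ with $u(t)\in\partial h(x(t))$ and $\dot u(t)=-\nabla\Phi(x(t))$ for all $t$. We also call the pair $(x,u)$ a solution.

Equivalently, $u$ is a classical solution of (SRBaux) and $x=\nabla h^*(u)$. If $h$ is strongly convex, then $x$ is locally Lipschitz continuous, and this is the notion used in [3].

In the next two lemmas $T,R>0$ are fixed. The letter $K$ denotes constants that depend only on $T,R,\alpha,\kappa,\omega$ and the decomposition of $\Phi$. The first lemma says that a fast displacement of $x$ requires a decrease of $\Phi$.

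**Lemma 3.1** *Assume* **H1-3**. *Let $(x,u)$ be a solution on $[0,T[$ or $[0,T]$, with $|x(0)|\le R$. Then $\Phi\circ x$ is nonincreasing, $|x(t)|\le K$, and for $s<t$*

$$\Psi(|x(t)-x(s)|)\le K(t-s)\big(\Phi(x(s))-\Phi(x(t))\big). \tag{5}$$

**Proof.** We work on an arbitrary compact subinterval $[0,T']$. Let $L$ be a Lipschitz constant of $\nabla\Phi_1$ on a ball containing $Px([0,T'])$. Put $f=\Phi\circ x$ and, for fixed $s$,

$$D(t)=h(x(s))+h^*(u(t))-\langle u(t),x(s)\rangle=h(x(s))-h(x(t))-\langle u(t),x(s)-x(t)\rangle .$$

By **H2** and **H3**,

$$D(t)\ge\alpha\Psi(|x(t)-x(s)|),\qquad D(t)\ge\tfrac12|P(x(t)-x(s))|^2. \tag{6}$$

The function $D$ is $\mathcal C^1$ and $D(s)=0$. Since $\Phi_0$ is convex,

$$\dot D(t)=\langle\nabla\Phi(x(t)),x(s)-x(t)\rangle\le f(s)-f(t)+\tfrac L2|P(x(t)-x(s))|^2\le f(s)-f(t)+LD(t).$$

Therefore

$$0\le D(t)\le\int_s^te^{L(t-r)}\big(f(s)-f(r)\big)\,dr\qquad(t\ge s).$$

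Suppose that $f(t)>f(s)$ for some $t>s$. Replace $s$ by the last time in $[s,t]$ at which $f$ takes the value $f(s)$. The integral is then negative, which is impossible. So $f$ is nonincreasing, and

$$D(t)\le e^{L(t-s)}(t-s)\big(f(s)-f(t)\big). \tag{7}$$

Apply (6) and (7) on each interval of a subdivision of $[0,t]$, and add the square roots. The Cauchy-Schwarz inequality gives, as the mesh tends to $0$,

$$|P(x(t)-x(0))|^2\le2t\,\big(\Phi(x(0))-\inf\Phi\big).$$

This bound does not involve $L$, so we may take $L\le K$. Now (5) follows from (6) and (7). Taking $s=0$ in (5) bounds $x$. $\square$

**Lemma 3.2** *Assume* **H1** *and $(\star)$. Let $h$ and $\tilde h$ satisfy* **H2-3** *with the same $\alpha$ and the same decomposition of $\Phi$. Let $(x,u)$ and $(y,v)$ be solutions on $[0,T]$ for $h$ and $\tilde h$ respectively, with $|x(0)|,|y(0)|\le R$. Set*

$$e=|u(0)-v(0)|+\max_{[0,T]}|\nabla h^*(v)-y| .$$

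*For every $\eta>0$ there is $e_0>0$, depending only on $\eta$ and the data on which $K$ depends, such that $e\le e_0$ implies*

$$\max_{[0,T]}\big(|u-v|+|x-y|\big)\le\eta .$$

**Proof.** We may suppose $e\le1$. Put $\zeta=x-y$, and define $p=(p_0,p_1)$ by

$$\dot p_0=-\big(\nabla\Phi_0(Ax)-\nabla\Phi_0(Ay)\big),\qquad\dot p_1=-\big(\nabla\Phi_1(Px)-\nabla\Phi_1(Py)\big),\qquad p(0)=0 .$$

Then

$$u-v=u(0)-v(0)+A^*p_0+P^*p_1. \tag{8}$$

By lemma 3.1, the functions $x,y,p$ and $u-v$ are bounded by $K$. Also $|\dot p_1|\le K|P\zeta|$ and

$$\dot p_0=-S(t)A\zeta,\qquad S(t)=\int_0^1\nabla^2\Phi_0\big(Ay(t)+\sigma A\zeta(t)\big)\,d\sigma .$$

Choose a constant $\Lambda\ge1$ with $\Lambda^{-1}I\le S(t)\le\Lambda I$, and put $\vartheta=1/(2\Lambda)$.

*Dissipation.* Fix $r\in\,]0,1]$ with $r^2\ge e$. Apply both inequalities (4) to the pairs $(x,u)$ and $(\nabla h^*(v),v)$, and add them. We have $\Psi(\sigma)\ge\kappa(r)(\sigma^2-r^2)$ for all $\sigma\ge0$. Replacing $\nabla h^*(v)$ by $y$, and dropping $u(0)-v(0)$ from (8), changes each term by at most $Ke$. Hence

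$$2\langle A\zeta,p_0\rangle+2\langle P\zeta,p_1\rangle\ge|P\zeta|^2+2\alpha\kappa(r)|\zeta|^2-Kr^2. \tag{9}$$

*Oscillation of $S$.* The function $\Theta(t)=t-\Phi(x(t))-\Phi(y(t))$ is continuous. Its increments are at least those of $t$, and $\Theta(T)-\Theta(0)\le K$. Let $\varepsilon=\varepsilon(r)$ and $\tau=\varepsilon\sqrt{\kappa(\varepsilon)}$, so that $\Psi(\varepsilon)=\tau^2$. By (5), there is a constant $c_0>0$ such that $x$ and $y$ move by at most $\varepsilon$ while $\Theta$ increases by at most $c_0\tau$. Consequently

$$|\Theta(t)-\Theta(s)|\le c_0\tau\ \Longrightarrow\ \|S(t)-S(s)\|\le K\omega(\varepsilon). \tag{10}$$

*Crossing one scale.* Let $[t',t'']$ be an interval on which $|p|\le r$, with $|p(t')|=\vartheta r$ and $|p(t'')|=r$. Put $l=\Theta(t'')-\Theta(t')$. We claim that

$$1\le K\,l\,\Gamma(r). \tag{11}$$

Divide the interval into $n=1+\lfloor l/(c_0\tau)\rfloor$ pieces $[t_i,t_{i+1}]$ on which $\Theta$ has equal increments. On the $i$-th piece use the energy

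$$N_i=\langle S(t_i)^{-1}p_0,p_0\rangle+|p_1|^2,\qquad\Lambda^{-1}|p|^2\le N_i\le\Lambda|p|^2 .$$

By (10), then (9) and Young's inequality,

$$\begin{aligned}\dot N_i&\le-2\langle A\zeta,p_0\rangle-2\langle P\zeta,p_1\rangle+K\omega(\varepsilon)|\zeta|\,r+K|P\zeta|\,r\\&\le Kr^2\Big(1+\frac{\omega(\varepsilon)^2}{\kappa(r)}\Big)\le Kr^2\,\Gamma(r).\end{aligned}$$

At each of the $n-1$ interior nodes, passing from one energy to the next costs at most $K\omega(\varepsilon)r^2$, again by (10). By (2), these costs add up to at most $Kr^2l\,\omega(\varepsilon)/\tau=Kr^2l\,\Gamma(r)$. Since $t''-t'\le l$, we obtain

$$(\Lambda^{-1}-\Lambda\vartheta^2)\,r^2\le Kr^2l\,\Gamma(r).$$

The left side equals $3r^2/(4\Lambda)$, so (11) holds.

*Conclusion.* Let $0\le k\le J$ be integers. Suppose that $e\le\vartheta^{2J}$ and $\max|p|\ge\vartheta^k$. For $k\le j\le J$, apply (11) between the first times at which $|p|$ reaches $\vartheta^{j+1}$ and $\vartheta^j$. These intervals do not overlap, so

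$$\sum_{j=k}^J\frac1{\Gamma(\vartheta^j)}\le K .$$

Since $\Gamma$ is monotone, $(\star)$ implies that the series diverges. Given $k$, choose $J$ so that the last inequality is false. Then $e\le\vartheta^{2J}$ forces $\max|p|<\vartheta^k$, and (8) gives $|u-v|\le e+K\vartheta^k$. Finally,

$$|x-y|\le|\nabla h^*(u)-\nabla h^*(v)|+e,$$

and the uniform continuity of $\nabla h^*$ finishes the proof. $\square$

**Theorem 3.1** *Assume* **H1-3** *and $(\star)$.*

- **a.** *For every $u_0\in H$, (SRBaux) has a solution on $[0,+\infty[$ with $u(0)=u_0$. Every solution on an interval $[0,T]$ with the same initial value is its restriction.*
- **b.** *For every $x_0\in\operatorname{dom}\partial h$, (SRB) has a solution on $[0,+\infty[$ with $x(0)=x_0$. These solutions are exactly the functions $\nabla h^*(u)$, with $u$ as in* **a** *and $u_0\in\partial h(x_0)$. Along each of them $\Phi$ is nonincreasing.*
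- **c.** *If $\partial h(x_0)$ is a singleton, the solution of (SRB) from $x_0$ is unique.*

**Proof.** Uniqueness in **a** is lemma 3.2 with $\tilde h=h$ and $e=0$.

For existence, put $x_0=\nabla h^*(u_0)$ and $h_\nu=h+\frac\nu2|\cdot|^2$, for $0<\nu\le1$. These functions satisfy **H2-3** with the same $\alpha$ and $P$, and $\nabla h_\nu^*$ is Lipschitz continuous. As in [3], the Cauchy-Lipschitz theorem gives a maximal solution $(x_\nu,u_\nu)$ for $h_\nu$ with $u_\nu(0)=u_0+\nu x_0$, and thus $x_\nu(0)=x_0$. By lemma 3.1, $x_\nu$ and $\dot u_\nu$ are bounded on bounded intervals, uniformly in $\nu$. In particular these solutions are global.

Fix $T$. We have

$$x_{\nu'}=\nabla h_\nu^*\big(u_{\nu'}+(\nu-\nu')x_{\nu'}\big),$$

and the maps $\nabla h_\nu^*$ share a modulus of continuity. So the quantity $e$ attached to $(x_\nu,u_\nu)$ and $(x_{\nu'},u_{\nu'})$ tends to $0$ as $\nu,\nu'\to0$. By lemma 3.2, $(x_\nu,u_\nu)$ converges uniformly on $[0,T]$ to some $(x,u)$. Passing to the limit in

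$$x_\nu=\nabla h^*(u_\nu-\nu x_\nu),\qquad u_\nu(t)=u_\nu(0)-\int_0^t\nabla\Phi(x_\nu)$$

proves **a**. Points **b** and **c** follow from **a**, the definition of a solution and lemma 3.1. $\square$

Smoothness of $\Phi$ cannot replace **H3**. Take $H=\mathbb R$, $h=\psi(|\cdot|)$ and $\Phi=\cos$. As soon as (O) fails, the relation $t=\int_0^{x}d(s\kappa(s))/\sin s$ defines a nonconstant local solution issued from the equilibrium $0$.

## 4 Optimality of the condition $(\star)$.

**Theorem 4.1** *Let $\kappa,\omega$ be gauges with $\omega(0^+)=0$ for which $(\star)$ fails. Then there exist*

- *a $\mathcal C^2$ function $\Phi:\mathbb R^3\to\mathbb R$ with $\frac12I\le\nabla^2\Phi\le\frac32I$ and $\|\nabla^2\Phi(x)-\nabla^2\Phi(y)\|\le K\omega(|x-y|)$ for all $x,y$,*
- *a $\kappa$-convex function $h:\mathbb R^3\to\mathbb R$ and a point $x_0$ with $\partial h(x_0)=\{0\}$,*

*such that (SRB) has two distinct solutions on $[0,+\infty[$ issued from $x_0$, in the sense of section 3. If $\omega(r)=r$, then $\Phi$ can be taken $\mathcal C^\infty$, and equal to a cubic polynomial near $x_0$.*

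These data satisfy **H1-3** with $A=I$ and $P=0$. The two solutions will run around small loops, along which the variation of the Hessian amplifies their difference at a rate comparable to $\Gamma$. We construct the curves first and fit $h$ to them afterwards.

**Proof.** By (3), the failure of $(\star)$ implies $\kappa(0^+)=0$.

Replace each gauge $f\in\{\kappa,\omega\}$ by $s\mapsto\int_1^2f(rs)\chi_0(r)\,dr$, where $\chi_0$ is a smooth probability density with compact support in $]1,2[$. The new function is a gauge lying between $f$ and $2f$. We may therefore assume that both gauges are smooth, with

$$|s^kf^{(k)}(s)|\le K_kf(s)\qquad(k\ge1). \tag{12}$$

**Step 1. The objective.** Write the points of $\mathbb R^3$ as $x=(\xi,x_3)$ with $\xi=(\xi_1,\xi_2)$, and identify $\mathbb R^2$ with the horizontal plane. Let $\chi$ be smooth on $\mathbb R^2$, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. Set

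$$\Phi(x)=\tfrac12|x|^2+\varphi(\xi),\qquad\varphi(\xi)=\chi(\xi/r_0)\,\frac{\omega(|\xi|)}{|\xi|}\,\xi_2^3,\qquad\varphi(0)=0 .$$

By (12), for $\xi\ne0$,

$$\|D^k\varphi(\xi)\|\le K_k\,\omega(|\xi|)\,|\xi|^{2-k}, \tag{13}$$

with constants independent of $r_0$. So $\varphi$ is $\mathcal C^2$, and we can fix $r_0$ so small that $\|\nabla^2\varphi\|\le\frac12$.

To check the modulus of the Hessian, let $|\xi'|\le|\xi|$. If $|\xi-\xi'|\ge|\xi|/2$, use (13) with $k=2$. Otherwise use (13) with $k=3$, together with the monotonicity of $\omega(r)/r$. In both cases $\|\nabla^2\varphi(\xi)-\nabla^2\varphi(\xi')\|\le K\omega(|\xi-\xi'|)$. If $\omega$ is linear near $0$, then $\varphi$ is a multiple of $\xi_2^3$ near $0$, and $\Phi$ is $\mathcal C^\infty$.

Put $q=(\cos\theta,\sin\theta)$ and $q^\perp=(-\sin\theta,\cos\theta)$. Consider the loop

$$X(\theta)=\big(\tfrac18\cos4\theta-\tfrac14\cos2\theta,\ \tfrac18\sin4\theta+\tfrac14\sin2\theta\big).$$

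It satisfies $|X|\le\frac38$ and $X'(\theta)=\cos3\theta\;q^\perp$. Let $e_1,e_2$ be the canonical basis of $\mathbb R^2$. For $0<\eta\le1$ and $2\varepsilon\le r_0$, we have

$$\big\|\nabla^2\varphi\big(\varepsilon(e_1+\eta X(\theta))\big)-6\eta\,\omega(\varepsilon)X_2(\theta)\,e_2\otimes e_2\big\|\le K_0\,\eta^2\omega(\varepsilon), \tag{14}$$

where $K_0$ is independent of $\eta,\varepsilon,\theta$. Indeed, at this point $|\xi_2|\le\eta\varepsilon$ and $\omega(|\xi|)/|\xi|=(1+O(\eta))\,\omega(\varepsilon)/\varepsilon$. Every term of the Hessian in which $\omega(|\xi|)/|\xi|$ is differentiated contains the factor $\xi_2^2$.

Fix $\eta$ with $K_0\eta\le\frac1{16}$, and put $\beta=\eta/8$.

**Step 2. The scales.** Since $(\star)$ fails, the relation

$$t=\frac{10}\beta\int_0^{s}\frac{d\sigma}{\sigma\Gamma(\sigma)}$$

defines an increasing function $s(t)$ for small $t>0$. It satisfies $s(0^+)=0$ and $\dot s/s=\beta\Gamma/10$. From now on $\varepsilon=\varepsilon(s(t))$ and $\Gamma=\Gamma(s(t))$ are functions of $t$, and the symbols $O$ and $o$ refer to $t\to0^+$. Put

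$$a=\omega(\varepsilon),\qquad V=\kappa(\varepsilon)^{-1/2},\qquad\lambda=V/\varepsilon .$$

From (2), (3) and the properties of gauges,

$$\Gamma=a\lambda=\kappa(s)\lambda^2,\qquad aV=\varepsilon\Gamma,\qquad1\le V\le\Gamma\le\lambda\le1/s,\qquad\varepsilon\ge s. \tag{15}$$

Moreover $a$ is nondecreasing, $a\to0$, $\Gamma\to+\infty$ and $\varepsilon V\le\sqrt\varepsilon\to0$.

The derivative of $\ln\big(\varepsilon\omega(\varepsilon)\sqrt{\kappa(\varepsilon)}\big)$ with respect to $\ln\varepsilon$ lies in $[1,\frac52]$. With (12), it follows that $\ln\varepsilon$ has bounded first and second derivatives with respect to $\ln s$. Hence

$$\dot\varepsilon=O(\varepsilon\Gamma),\qquad\ddot\varepsilon=O(\varepsilon\Gamma^2),\qquad\dot\lambda=O(\lambda\Gamma),\qquad\dot\Gamma=O(\Gamma^2).$$

Let $\theta(t)$ be a primitive of $\lambda$, and define

$$\xi(t)=\varepsilon\big(e_1+\eta X(\theta)\big),\qquad m(t)=(\xi(t),1-t),\qquad g=\nabla\Phi(m),\qquad B=\nabla^2\Phi(m)^{-1}.$$

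The curve $m$ tends to $x_0=(0,0,1)$ as $t\to0$. We have

$$\dot\xi=\eta V\cos3\theta\;q^\perp+O(aV),\qquad\dot m=O(V),\qquad\ddot m=O(\lambda^2),\qquad\dot B=O(\Gamma), \tag{16}$$

where the last bound comes from (13) with $k=3$. The vectors $g$ and $Bg$ have third coordinate $1-t$ and horizontal part $O(\varepsilon)$. In particular,

$$\langle g,\dot m\rangle=-1+o(1). \tag{17}$$

**Step 3. A growing perturbation.** Let $\rho>0$ solve the linear equation

$$\langle Bq,q\rangle\,\dot\rho=-\big(\lambda\langle Bq^\perp,q\rangle+\beta\Gamma\big)\rho,$$

and put $W=\rho q$. The equation is chosen so that

$$-\langle B\dot W,W\rangle=\beta\Gamma\rho^2. \tag{18}$$

On horizontal vectors, $B=I-\nabla^2\varphi(\xi)+O(a^2)$. Thus $\dot\rho=O(\Gamma\rho)$ and, by (14),

$$\dot\rho/\rho\ge\Gamma\big(3\eta X_2(\theta)\sin2\theta-K_0\eta^2-\beta-O(a)\big).$$

The mean value of $3X_2(\theta)\sin2\theta$ is $\frac38$. Write this function as $\frac38+F'(\theta)$, with $F$ periodic. For small $t$ we get

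$$\dot\rho/\rho\ \ge\ \beta\Gamma+\eta\Gamma F'(\theta)\ =\ 10\,\frac{\dot s}s+\eta\,a\,\frac d{dt}F(\theta).$$

Since $a$ is monotone and bounded, an integration by parts shows that the integrals of the last term are uniformly bounded. So, for small $t'\le t$,

$$\rho(t')\le K\rho(t)\big(s(t')/s(t)\big)^{10}.$$

It follows that

$$\rho=O(s^{10}),\qquad\int_0^t\Gamma\rho=O(\rho),\qquad\int_0^ts^{-k}\rho^3=O(s^{-k}\rho^3)\quad(0\le k\le30). \tag{19}$$

Differentiating the equation for $\rho$ gives $\ddot\rho=O(\lambda^2\rho)$. Hence $\dot W=O(\lambda\rho)$ and $\ddot W=O(\lambda^2\rho)$.

We now correct $W$ in the direction of $g$. Define

$$z(t)=\int_0^t\frac{\langle\dot m,W\rangle-\langle Bg,\dot W\rangle}{\langle Bg,g\rangle},\qquad v=W+zg,\qquad\zeta=-B\dot v=-B\dot W-\dot z\,Bg-z\,\dot m .$$

By (16), $\langle\dot m,W\rangle=O(aV\rho)$. Since $\dot W$ is horizontal, $\langle Bg,\dot W\rangle=O(\varepsilon\lambda\rho)=O(V\rho)$. Using (15), (16) and (19), we obtain

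$$\dot z=O(V\rho),\qquad z=O(\rho),\qquad\ddot z=O(\lambda^2\rho),\qquad\zeta=O(\lambda\rho),\qquad\dot\zeta=O(\lambda^2\rho). \tag{20}$$

The choice of $z$ gives the identity

$$\langle\zeta,g\rangle+\langle\dot m,v\rangle=0. \tag{21}$$

Thus $\langle\zeta,g\rangle=O((1+aV)\rho)$. Since $(aV)^2=a\,\varepsilon V\,\Gamma=o(\Gamma)$, this yields

$$\langle\zeta,g\rangle^2=o(\Gamma\rho^2). \tag{22}$$

Finally, by (18),

$$\langle\zeta,v\rangle=\beta\Gamma\rho^2-\dot z\langle Bg,W\rangle-z\langle\dot m,W\rangle+z\langle\zeta,g\rangle=(\beta+o(1))\,\Gamma\rho^2, \tag{23}$$

because the last three terms are $O((\varepsilon V+aV+1)\rho^2)$.

**Step 4. The two curves.** Set

$$x_\pm=m\pm\tfrac12\zeta,\qquad u_\pm(t)=-\int_0^t\nabla\Phi(x_\pm),\qquad E_\pm(t)=\int_0^t\langle x_\pm,\dot u_\pm\rangle .$$

These functions are continuous up to $t=0$, where $x_\pm(0)=x_0$. By (23), $x_+(t)\ne x_-(t)$ for small $t>0$. Put

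$$w=u_+-u_-,\qquad Z=E_+-E_--\langle m,w\rangle .$$

Since $\zeta=O(s^9)$ and $\varepsilon\ge s$, the segment $[x_-,x_+]$ lies in the region $|\xi|\ge\varepsilon/2$ for small $t$. There $D^3\Phi=O(s^{-1})$ and $D^4\Phi=O(s^{-2})$. Taylor's formula at the midpoint $m$ gives

$$\dot w=-\nabla^2\Phi(m)\zeta+O(s^{-2}|\zeta|^3)=\dot v+O(s^{-5}\rho^3),\qquad\tfrac12(\dot u_++\dot u_-)=-g+O(s^{-3}\rho^2).$$

By (19), $w=v+O(s^{-5}\rho^3)$. Using (21), we then find

$$\dot Z=\big\langle\zeta,\tfrac12(\dot u_++\dot u_-)\big\rangle-\langle\dot m,w\rangle=O(s^{-6}\rho^3).$$

With (19) and (23), this shows that

$$Z=o(\rho^2),\qquad\langle\zeta,w\rangle=(\beta+o(1))\,\Gamma\rho^2. \tag{24}$$

We restrict all curves to $[0,T]$, where $T>0$ will be decreased finitely many times. Let $x$ be either $x_+$ or $x_-$. By (17) and (20),

$$\tfrac d{dt}\Phi(x(t))=-1+o(1). \tag{25}$$

Let $\Delta=|x(t)-x(t')|$, which is at most $1$ for small $T$. Fix $r\in\,]0,1]$. The times at which $\varepsilon\le r$ form an initial interval, on which $|\xi|\le2r$. At the other times, $|\dot\xi|\le K\kappa(r)^{-1/2}$. Since $x-\xi$ is Lipschitz continuous,

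$$\Delta\le4r+K\kappa(r)^{-1/2}|t-t'|.$$

If $\Delta>0$, choose $r=\Delta/8$. This gives

$$\Psi(\Delta)\le K|t-t'|^2,\qquad\text{and hence}\qquad\Delta\le K|t-t'|^{2/3}. \tag{26}$$

**Step 5. The convexity inequalities.** For $i=(t,\pm)$ in the compact set $\mathcal I=[0,T]\times\{+,-\}$, write $x_i,u_i,E_i$ for $x_\pm(t),u_\pm(t),E_\pm(t)$. Define

$$D(i,j)=E_j-E_i-\langle x_i,u_j-u_i\rangle .$$

We claim that there is $c>0$ such that

$$D(i,j)\ge c\,\Psi(|x_i-x_j|)\qquad\text{for all }i,j\in\mathcal I. \tag{27}$$

Suppose first that $i$ and $j$ lie on the same curve $x$, at times $t$ and $t'$, in either order. By (25) and (26), for small $T$,

$$\begin{aligned}D(i,j)&=\int_t^{t'}\langle\nabla\Phi(x(r)),x(t)-x(r)\rangle\,dr\\&=\int_t^{t'}\Big(\Phi(x(t))-\Phi(x(r))+O(|r-t|^{4/3})\Big)dr\ \ge\ \tfrac13(t'-t)^2.\end{aligned} \tag{28}$$

Together with (26), this gives (27) for such pairs. It also covers all pairs with $t=0$, where the two curves meet.

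Suppose now that $i$ is at time $t>0$, and that $j$ is at time $t'$ on the other curve. Let $k$ be the index at time $t$ on the curve of $j$. Then

$$D(i,j)=D(i,k)+D(k,j)+\langle x_k-x_i,u_j-u_k\rangle .$$

In what follows, $\zeta,g,w,Z,\rho$ and the scales are evaluated at $t$. By (24),

$$D(i,k)=\tfrac12\langle\zeta,w\rangle\pm Z=\big(\tfrac\beta2+o(1)\big)\Gamma\rho^2 .$$

Along the curve $x$ of $j$, (26) gives $|\nabla\Phi(x(r))-g|\le K(|\zeta|+|r-t|^{2/3})$. Hence, by Young's inequality,

$$\begin{aligned}|\langle x_k-x_i,u_j-u_k\rangle|&\le\big(|\langle\zeta,g\rangle|+K|\zeta|^2\big)|t'-t|+K|\zeta|\,|t'-t|^{5/3}\\&\le\tfrac1{12}(t'-t)^2+K\big(\langle\zeta,g\rangle^2+|\zeta|^4+|\zeta|^6\big).\end{aligned}$$

The last bracket is $o(\Gamma\rho^2)$, by (19), (20) and (22). Applying (28) to $D(k,j)$, we get for small $T$

$$D(i,j)\ge\tfrac14(t'-t)^2+\tfrac\beta4\,\Gamma\rho^2 .$$

On the other hand $|\zeta|\le s$, so (15) and (20) give

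$$\Psi(|\zeta|)\le K\kappa(s)\lambda^2\rho^2=K\Gamma\rho^2 .$$

Since $\Psi(r+r')\le8(\Psi(r)+\Psi(r'))$, it follows from (26) that

$$\Psi(|x_i-x_j|)\le K\big((t'-t)^2+\Gamma\rho^2\big).$$

This proves (27).

**Step 6. The function $h$.** Define

$$h=\max_{j\in\mathcal I}h_j,\qquad h_j(x)=\langle u_j,x\rangle-E_j+c\,\psi(|x-x_j|).$$

This function is finite, and it is $\kappa$-convex by lemma 2.1. By (27) and $\psi\le\Psi/2$,

$$h_i(x_i)-h_j(x_i)=D(i,j)-c\,\psi(|x_i-x_j|)\ge\tfrac12D(i,j)\ge0. \tag{29}$$

Thus $h(x_i)=h_i(x_i)$, and so $u_i=\nabla h_i(x_i)\in\partial h(x_i)$. Both $(x_+,u_+)$ and $(x_-,u_-)$ are therefore solutions of (SRB) on $[0,T]$.

By (28) and (29), the maximum defining $h(x_0)$ is attained only by the indices at time $0$. For a jointly continuous family of differentiable convex functions indexed by a compact set, the subdifferential of the maximum is the convex hull of the active gradients [12, section VI.4.4]. Hence $\partial h(x_0)=\{0\}$.

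Finally, Peano's theorem continues $u_+$ and $u_-$ to maximal solutions of (SRBaux). They are global by lemma 3.1, which does not use $(\star)$. $\square$

Take $\omega(r)=r$ and $\kappa(s)=\exp(-\sqrt{\ln(1/s)})$. By proposition 2.1, uniqueness can fail for a smooth strongly convex $\Phi$ and a function $h$ whose modulus of convexity exceeds $s^{2+\gamma}$ near $0$ for every $\gamma>0$.

## 5 Stability of the (SRB) dynamics under variational convergence.

The limit theorem [3, theorem 5.1] concerns uniformly strongly convex functions in finite dimension. For convergent initial subgradients, lemma 3.2 gives a version in any Hilbert space under the weaker assumptions of section 3.

We use Attouch's theorem [2, theorem 3.66] in the following form. Suppose that proper lower semicontinuous convex functions $h_n$ converge in the sense of Mosco to a proper function $h$, and let $v\in\partial h(y)$. Then there are $v_n\in\partial h_n(y_n)$ with $(y_n,v_n)\to(y,v)$ strongly.

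**Theorem 5.1** *Assume* **H1** *and $(\star)$. Let $h$ and all the $h_n$ satisfy* **H2-3** *with the same $\alpha$ and the same decomposition of $\Phi$, and let $h_n\to h$ in the sense of Mosco. Let $(x_n,u_n)$ and $(x,u)$ be global solutions for $h_n$ and $h$, with $u_n(0)\to u(0)$. Then $(x_n,u_n)\to(x,u)$ in norm, uniformly on bounded intervals.*

**Proof.** By (4), the maps $\nabla h_n^*$ share a modulus of continuity. Attouch's theorem then shows that $\nabla h_n^*\to\nabla h^*$ pointwise, and therefore uniformly on compact sets. In particular $x_n(0)\to x(0)$. Since $u([0,T])$ is compact, we also have

$$|u_n(0)-u(0)|+\max_{[0,T]}|\nabla h_n^*(u)-x|\to0 .$$

Lemma 3.2, applied to the pair $(h_n,h)$, gives the result. $\square$

With $h_n=h$, theorem 5.1 shows that the solutions of theorem 3.1 depend continuously on the initial subgradient.
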